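# A Short Proof of the Gan–Low Suboptimality Bound for Optimal Power Flow on Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the bound of Gan and Low on the suboptimality of a stationary point of the log-barrier optimal power flow problem on a radial network. The bound assumes a regular power flow solution, convex costs, and a convex substation power with nonnegative marginal cost. It compares a stationary point, at which the sensitivity of voltages to reactive power is invertible, with any feasible point that has enough reactive power margin. The original proof constructs a feasible curve through the implicit function theorem. Ours adds two tangent inequalities and applies Taylor's theorem to one scalar function. It does not use the original hypothesis that the squared voltages are concave. Under that hypothesis, the same inequalities yield the Gan–Low condition for global optimality without a Hessian computation. We also include a short form of the classical convergence argument for gradient projection on a compact box, so that the analysis is self-contained.**

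***Index Terms*—Branch flow model, gradient projection, log-barrier function, optimal power flow (OPF), suboptimality bound.**

## I. Introduction

OPTIMAL power flow (OPF) is nonconvex, so a local algorithm needs a separate argument to certify the point it finds. For radial networks, most such arguments go through an exact convex relaxation; see [12] for a survey and [5], [14] for later results. Gan and Low [9] instead analyze the objective that their online gradient algorithm minimizes (see also [8]). They show that the iterates approach the set of stationary points [9, Theorem 1], give a condition for global optimality [9, Theorem 3], and bound the suboptimality when that condition fails [9, Theorem 6].

The suboptimality bound is the main subject of this paper. The only earlier proof we know is in [9, Appendix C]. It uses the implicit function theorem to construct a curve along which real injections and squared voltages vary linearly. It then differentiates the curve implicitly, proves that the curve is initially feasible, estimates the cost along it, and passes to a limit.

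We show that the curve is unnecessary. *The nonlinearity of the voltages enters the comparison of two costs through a single number, so it is enough to match that number rather than all the voltages.*

Our tools are standard. Linearizing the outer function of a convex composite is routine, e.g., [6], and gradient inequalities along a modified direction go back to Hanson [10]. The particular direction we use is taken from [9], where it appears as the initial velocity of the curve. The closest general results are [1, Theorem 3.1] and [7, Proposition 1], which treat objectives that become convex after an invertible change of variables. They do not give the bound directly, because the substation cost is not assumed convex in real injections and voltages.

**Summary and contributions.** Section II sets up the problem. Section III states the convergence theorem. Its proof condenses the classical sufficient-decrease argument [3, Theorem 10.15], [4] and Ostrowski's observation on sequences with vanishing steps [13], and we claim no new idea there.

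Section IV derives one inequality and deduces both optimality theorems from it. The deduction of global optimality is an instance of Lagrangian sufficiency; compare [11, Theorem 5]. The deduction of the suboptimality bound is our main contribution. Section V gives two extensions.

Theorems 1, 3 and 4 below contain Theorems 1, 3 and 6 of [9] respectively. Beyond the model and its smoothness, the proofs use only elementary calculus and compactness.

## II. Problem Formulation

### A. Model

We keep the setting of [9]. The network is a tree on buses $0,1,\dots,n$, with lines $i\to j$ directed away from the substation bus 0. Bus $j$ has injection $s_j=p_j+\mathbf{i}q_j$ and squared voltage magnitude $v_j$, with $v_0=1$. Line $i\to j$ has impedance $z_{ij}$, sending-end power $S_{ij}$, and squared current magnitude $\ell_{ij}$. The DistFlow equations [2] are

$$\sum_{k:\,j\to k}S_{jk}=S_{ij}-z_{ij}\ell_{ij}+s_j \tag{1a}$$

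$$v_i-v_j=2\operatorname{Re}(\overline z_{ij}S_{ij})-|z_{ij}|^2\ell_{ij} \tag{1b}$$

$$v_i\ell_{ij}=|S_{ij}|^2 \tag{1c}$$

where $S_{ij}-z_{ij}\ell_{ij}$ is absent from (1a) when $j=0$.

The control $x=(p,q)\in\mathbb R^{2n}$ lists the injections at buses $1,\dots,n$. It ranges over the box

$$X:=\{(p,q)\mid \underline p\le p\le\overline p,\ \underline q\le q\le\overline q\}.$$

Vector inequalities are componentwise. The vector $v=(v_1,\dots,v_n)$ has limits $0<\underline v<\overline v$. The standing assumption of [9] is:

A1: For each $x\in X$, equations (1) have exactly one solution with $\underline v\le v\le\overline v$. At that solution their Jacobian with respect to the dependent variables is nonsingular.

As in [9], this makes $p_0(x)$ and $v(x)$ twice continuously differentiable on $X$. We need nothing else from (1). Note that A1 makes every point of $X$ feasible.

### B. OPF With a Barrier

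Fix $\mu=(\underline\mu,\overline\mu)>0$. Problem OPF($\mu$) is to minimize over $X$ the function

$$L(x):=a_0p_0^2(x)+b_0p_0(x)+h(p,v(x)) \tag{2}$$

where

$$h(p,v):=\sum_{i=1}^n\Big(a_ip_i^2+b_ip_i-\underline\mu\ln(v_i-\underline v_i)-\overline\mu\ln(\overline v_i-v_i)\Big).$$

We set $L(x)=+\infty$ if some voltage is at a limit.

Derivatives of scalar functions are row vectors. Let $c_0(x):=2a_0p_0(x)+b_0$. Where $L$ is finite, let $\beta(x):=-\partial_vh(p,v(x))$, so that

$$\beta_k(x)=\frac{\underline\mu}{v_k(x)-\underline v_k}-\frac{\overline\mu}{\overline v_k-v_k(x)}. \tag{3}$$

The chain rule gives

$$\partial_xL=c_0\,\partial_xp_0+(\partial_ph,\,0)-\beta\,\partial_xv \tag{4a}$$

and in particular

$$\partial_qL=c_0\,\partial_qp_0-\beta\,\partial_qv. \tag{4b}$$

Here $\partial_xv$ and $\partial_qv$ are Jacobian matrices, with one row for each $v_k$.

## III. Gradient Projection Algorithm

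Starting from $x(0)\in X$, the algorithm of [9] is

$$x(t+1)=\big[x(t)-\eta\,\partial_xL(x(t))^T\big]_X \tag{5}$$

where $[\cdot]_X$ clips each coordinate to its interval.

*Definition 1:* We call $x^*\in X$ a *local minimum* if $L(x^*)<\infty$ and

$$\partial_xL(x^*)\,(x-x^*)\ge0\qquad\text{for all }x\in X. \tag{6}$$

The set of such points is denoted by $\mathbb O^*$.

We keep the name used in [9], although (6) is only a first-order condition. It is written there one coordinate at a time, which is equivalent because $X$ is a box.

The stepsize bound in [9] is stated in terms of a constant $K$. We record what the definition of $K$ presupposes:

A2: $X$ is compact, $L$ is finite on $X$, and $K>0$ is a Lipschitz constant of $\partial_xL$ on $X$ in the Euclidean norm.

*Theorem 1 (Local optimality):* Let A1 and A2 hold, and let $x(t)$ follow (5) with $0<\eta<2/K$. Then:

1) All limit points of $x(t)$ belong to $\mathbb O^*$.
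2) $\operatorname{dist}(x(t),\mathbb O^*)\to0$.
3) If $\mathbb O^*$ is finite, $x(t)$ converges to one of its points.

The proof is in Appendix A.

## IV. Optimality Analysis

The optimality results of [9] use four conditions:

C1) $a_i\ge0$ for $i=0,\dots,n$;

C2) $c_0\ge0$ on $X$;

C3) the function $p_0$ is convex on $X$;

C4) each of the functions $v_1,\dots,v_n$ is concave on $X$.

### A. Tangent Inequality

Fix $x^*=(p^*,q^*)$ and $\tilde x=(\tilde p,\tilde q)$ in $X$ with $L(x^*)<\infty$. From here on, $c_0$, $\beta$ and all derivatives written without an argument are evaluated at $x^*$. Put

$$\Delta x:=\tilde x-x^*,\qquad \Delta p_0:=p_0(\tilde x)-p_0(x^*),$$

$$e:=v(\tilde x)-v(x^*)-\partial_xv\,\Delta x.$$

Thus $e$ is the error made by linearizing the voltages at $x^*$.

*Lemma 2:* Under A1 and C1–C3,

$$L(\tilde x)-L(x^*)\ \ge\ \partial_xL\,\Delta x-\beta e+a_0(\Delta p_0)^2. \tag{7}$$

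*Proof:* We may assume $L(\tilde x)<\infty$. Between $x^*$ and $\tilde x$, the substation cost $a_0p_0^2+b_0p_0$ changes by

$$c_0\,\Delta p_0+a_0(\Delta p_0)^2\ \ge\ c_0\,\partial_xp_0\,\Delta x+a_0(\Delta p_0)^2$$

where the inequality uses C2 and C3. By C1, $h$ is convex as a function of $(p,v)$, so it changes by at least

$$\partial_ph\,(\tilde p-p^*)-\beta\,(\partial_xv\,\Delta x+e).$$

Add the two bounds and use (4a). ■

It remains to control the scalar $\beta e$. We first do so by its sign, and then by Taylor's theorem.

### B. Global Optimality

Following [9], let

$$A:=\left\{x\in X\ \middle|\ v(x)\le\frac{\underline\mu\,\overline v+\overline\mu\,\underline v}{\underline\mu+\overline\mu}\right\}.$$

*Theorem 3 (Global optimality):* Under A1 and C1–C4, each point of $\mathbb O^*\cap A$ minimizes $L$ over $X$. If in addition A2 holds, $0<\eta<2/K$, and $\mathbb O^*\subseteq A$, then the iterates (5) satisfy:

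1) All limit points of $x(t)$ are global minima of OPF($\mu$).
2) If $\mathbb O^*$ is finite, $x(t)$ converges to a global minimum.

*Proof:* Let $x^*\in\mathbb O^*\cap A$ and $\tilde x\in X$. By (3), $x^*\in A$ means $\beta\ge0$, and C4 gives $e\le0$. Together with (6) and C1, this makes all three terms on the right of (7) nonnegative. Assertions 1) and 2) now follow from Theorem 1. ■

The argument in [9] computes the Hessian of $L$ and shows that it is positive semidefinite on $A$. To compare two points in that way, one also needs the segment between them to lie in $A$. This is not automatic, since $A$ is defined by upper bounds on concave functions. The proof above needs only $x^*$ to lie in $A$.

### C. Suboptimality Bound

We now come to the main result.

*Theorem 4 (Suboptimality bound):* Let A1 and C1–C3 hold. Let $x^*\in\mathbb O^*$ have $\partial_qv(x^*)$ invertible, and let $\tilde x=(\tilde p,\tilde q)\in X$. For $0<\theta<1$ put

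$$r(\theta):=\frac12\,[\partial_qv(x^*)]^{-1}\begin{bmatrix}\Delta x^T\,\partial_{xx}v_1(x^*+\theta\Delta x)\,\Delta x\\ \vdots\\ \Delta x^T\,\partial_{xx}v_n(x^*+\theta\Delta x)\,\Delta x\end{bmatrix}.$$

If $\underline q\le\tilde q+r(\theta)\le\overline q$ for all $\theta\in(0,1)$, then there is a $\theta^*\in(0,1)$ such that

$$L(x^*)-L(\tilde x)\ \le\ \big(2a_0p_0(x^*)+b_0\big)\,\partial_qp_0(x^*)\,r(\theta^*)-a_0\big(p_0(x^*)-p_0(\tilde x)\big)^2. \tag{8}$$

The proof is in Appendix B. We add two remarks.

First, (8) is exactly the conclusion of [9, Theorem 6], where invertibility of $\partial_qv(x^*)$ is implicit in the definition of $r$. That theorem also assumes C4 and requires $\tilde q+r(\theta)$ to lie strictly between its limits. Neither is needed here.

Second, the proof in [9] writes the Taylor remainders of all $n$ voltages at one common intermediate point. A vector-valued function need not have such a point. For $(\theta^3,\theta^4)$ on $[0,1]$, it would have to satisfy both $3\theta=1$ and $6\theta^2=1$. The issue does not arise in our proof, which expands only the scalar function $\beta v$.

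## V. Refinements and Extensions

The results of this section are not used in the proofs of Theorems 1, 3 and 4.

### A. Other Reactive Corrections

Assume A1 and C1–C3, and let $x^*\in\mathbb O^*$ and $\tilde x\in X$. Appendix B shows that (8) holds with $r(\theta^*)$ replaced by any $\rho\in\mathbb R^n$ such that

$$\beta e\le\beta\,\partial_qv\,\rho\qquad\text{and}\qquad\underline q\le\tilde q+\rho\le\overline q. \tag{9}$$

This is one linear inequality over a box. It involves no second derivatives and does not require $\partial_qv$ to be invertible.

### B. Voltages That Reach Their Limits

A1 allows a voltage to reach its limit somewhere in $X$. In that case $L$ is infinite there and the constant $K$ of A2 does not exist. A Lipschitz constant on the initial sublevel set is enough.

*Theorem 5 (Stepsize from a sublevel set):* Let A1 hold, let $X$ be compact, and let $L(x(0))<\infty$. Then $\partial_xL$ has a Lipschitz constant $K_0>0$ on

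$$X_0:=\{x\in X\mid L(x)\le L(x(0))\}.$$

For $0<\eta<2/K_0$, the iterates (5) stay in $X_0$ and satisfy all three conclusions of Theorem 1.

The proof is in Appendix C.

## VI. Conclusions

Under A1 and C1–C3, the barrier objective lies above its tangent plane up to the single term $\beta e$. When the squared voltages are concave and the stationary point lies in $A$, this term has a favorable sign and the point is globally optimal. When the comparison point has enough reactive margin, the term can be exchanged for a reactive power correction. The first-order cost of that correction at the substation is the leading term of the Gan–Low bound.

## Appendix A
## Proof of Theorem 1: Local Optimality

*Proof:* Let $d(x):=[x-\eta\,\partial_xL(x)^T]_X-x$, a continuous function on $X$. Clipping can shorten a coordinate step but cannot reverse it. Hence $d_j(x)=-\eta_j\,\partial_{x_j}L(x)$ for some $\eta_j\in[0,\eta]$, and so

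$$\partial_xL(x)\,d(x)\le-\|d(x)\|^2/\eta. \tag{10}$$

Moreover, $d_j(x)=0$ exactly when $\partial_{x_j}L(x)=0$ or $x_j$ is at the limit toward which $-\partial_{x_j}L(x)$ points. Thus $\mathbb O^*$ is the zero set of $d$. It is closed, and it is nonempty because it contains a minimizer of $L$.

Writing $d=d(x)$, we get from (10) and A2

$$L(x+d)-L(x)=\int_0^1\partial_xL(x+sd)\,d\ \mathrm ds\ \le\ -\Big(\frac1\eta-\frac K2\Big)\|d\|^2. \tag{11}$$

Since $L$ is bounded below and $\eta<2/K$, the steps $x(t+1)-x(t)=d(x(t))$ tend to zero.

For $\epsilon>0$, the function $\|d\|$ is bounded away from zero on the compact set $\{x\in X\mid\operatorname{dist}(x,\mathbb O^*)\ge\epsilon\}$. The iterates therefore visit this set only finitely often. This proves 2), and 1) follows because $\mathbb O^*$ is closed.

For 3), let $w(t)$ be a point of $\mathbb O^*$ nearest to $x(t)$. Both $x(t)-w(t)$ and $x(t+1)-x(t)$ tend to zero, hence so does $w(t+1)-w(t)$. If $\mathbb O^*$ is finite, $w(t)$ is eventually constant, and $x(t)$ converges to that constant. ■

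## Appendix B
## Proof of Theorem 4: Suboptimality Bound

*Proof:* Keep $\beta=\beta(x^*)$ fixed and let $\phi(\theta):=\beta\,v(x^*+\theta\Delta x)$ for $\theta\in[0,1]$. By Taylor's theorem there is a $\theta^*\in(0,1)$ with

$$\beta e=\phi(1)-\phi(0)-\phi'(0)=\tfrac12\phi''(\theta^*)=\beta\,\partial_qv\;r(\theta^*).$$

Hence $\rho:=r(\theta^*)$ satisfies (9). For any $\rho$ satisfying (9), identity (4b) gives $-\beta e\ge\partial_qL\,\rho-c_0\,\partial_qp_0\,\rho$. Substituting in (7),

$$L(\tilde x)-L(x^*)\ \ge\ \partial_xL\,\big((\tilde p,\tilde q+\rho)-x^*\big)-c_0\,\partial_qp_0\,\rho+a_0(\Delta p_0)^2.$$

Since $(\tilde p,\tilde q+\rho)\in X$, the first term on the right is nonnegative by (6). Dropping it gives (8). ■

## Appendix C
## Proof of Theorem 5: Stepsize From a Sublevel Set

*Proof:* The map $L:X\to\mathbb R\cup\{+\infty\}$ is continuous, so $X_0$ is compact. The gradient is Lipschitz near each point of $X_0$, and hence Lipschitz on $X_0$.

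Take $x\in X_0$ with $d=d(x)\ne0$, and put $\psi(s):=L(x+sd)-L(x)$ for $s\in[0,1]$. By (10), $\psi(s)<0$ for all small $s>0$. Suppose $\psi$ is not negative throughout $(0,1]$. Then it has a first zero $\sigma\in(0,1]$, and the segment from $x$ to $x+\sigma d$ lies in $X_0$. Integrating along it as in (11) gives

$$0=\psi(\sigma)\le-\sigma\Big(\frac1\eta-\frac{K_0\sigma}2\Big)\|d\|^2<0,$$

a contradiction.

So the whole segment from $x$ to $x+d$ lies in $X_0$, and (11) holds on $X_0$ with $K_0$ in place of $K$. The zero set of $d$ in $X_0$ is $\mathbb O^*\cap X_0$, which is closed and contains a global minimizer. The argument after (11) now applies with $X_0$ and $\mathbb O^*\cap X_0$ in place of $X$ and $\mathbb O^*$. ■
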